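# A SHORT PROOF OF THE WEAK CONTINUITY OF M-FUNCTIONALS NEAR THE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an estimating function and its parameter derivative are bounded and continuous for parameters near θ, and that at the model distribution θ is a root of the estimating equations with nonsingular derivative matrix. Clarke proved that the root nearest θ is then weakly continuous throughout a Prohorov neighbourhood of the model distribution. We give a short direct proof. The neighbourhood is found from the integrals of three fixed functions, so that no theorem on uniform convergence over a class of functions is needed, and the root is constructed only once.

2020 *Mathematics subject classification*: primary 62G35; secondary 62F35.
*Keywords and phrases*: M-functionals, Prohorov metric, weak continuity, contraction.

## 1. Introduction

Hampel [8] tied the qualitative robustness of an estimator to the weak continuity of the functional that defines it. For M-estimators the functional is given implicitly. Let $R$ be a separable metric space, $\mathscr G$ the set of Borel probability distributions on $R$, and $\{F_\tau \mid \tau\in\Theta\}\subset\mathscr G$ a parametric family, where $\Theta$ is a subset of Euclidean space $E^r$. A function $\psi:R\times\Theta\to E^r$ gives the estimating equations

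$$(1.1)\qquad K_G(\tau)=\int_R\psi(x,\tau)\,dG(x)=0 .$$

These may have several roots. Fix $\theta\in\Theta$ and let $T[G]$ be the root nearest $\theta$. In the notation of Clarke [3, 4] this is $T[\psi,\rho,G]$ with $\rho(G,\tau)=\|\tau-\theta\|$. Ties may be broken in any way, and $T[G]=\infty$ if there is no nearest root.

For bounded smooth $\psi$ with a nonsingular root $\theta$ at $F_\theta$, Clarke [3] showed that $T$ is weakly continuous at $F_\theta$. In [4, Theorem 1] he extended this to every $F$ in a Prohorov neighbourhood of $F_\theta$. The purpose of this note is to prove the latter theorem directly, under the same conditions. The idea is to take the supremum over the parameter *before* integrating. The oscillation of $\partial\psi/\partial\tau$ over a small ball is a single bounded continuous function of $x$, so the definition of weak convergence is enough to control it.

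The ingredients are classical. Integrating a supremum over a shrinking ball is a device from the consistency proofs of Wald [14] and Huber [10]. The contraction below is the one used to prove the implicit function theorem; see Hildebrandt and Graves [9]. Related arguments for estimating equations appear in Foutz [7], Yuan and Jennrich [15], and Jacod and Sørensen [11], whose Condition 2.2 asks for uniform convergence of the derivatives. Closest to our fixed point step is the deterministic result of Kuchibhotla [12, Theorem 2.1], which takes a bound on the derivative over a ball as its hypothesis. What is offered here is a combination of these ideas that proves Clarke's theorem without using a result from any of these papers.

Section 2 describes the steps of the earlier proof that are avoided. The theorem is stated in Section 3 and proved in Section 4.

## 2. Condition A4 and the proof of Clarke

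Write $\psi'(x,\tau)$ for the matrix $(\partial/\partial\tau)\psi(x,\tau)$, and let $D$ be a compact interval about $\theta$. The argument in [4] rests on Condition A4 of [3], which at a distribution $F$ reads

$$(2.1)\qquad \sup_{\tau\in D}\Big\|\int\psi(x,\tau)\,d(G-F)\Big\|+\sup_{\tau\in D}\Big\|\int\psi'(x,\tau)\,d(G-F)\Big\|\longrightarrow0\quad\text{as }G\to F .$$

This is a uniformity statement of the kind studied by Ranga Rao [13]. The argument has four stages.

1. Property (2.1) is obtained at $F_\theta$ from Theorem 6.1 and Remarks 2.2 and 6.2 of [3].
2. Theorem 3.2 and Lemma 3.1 of [3] give a locally unique root, continuous at $F_\theta$, with nonsingular derivative matrices nearby.
3. For each $F$ near $F_\theta$ both stages are repeated, with the selection rule recentred at $T[F]$ ([4, Lemmas 1 and 2]).
4. The recentred functional is shown to agree with $T$ near $F$.

This is the only earlier proof of the theorem known to us. We have not been able to consult the later monograph [5].

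The proof below replaces the first stage by bounded convergence, carries out what is needed of the second by one contraction, and dispenses with the other two. The derivative $\psi'$ serves only to find one ball on which the contraction works for all $G$ near $F_\theta$. Continuity at any other $F$ then comes from the single function $\psi(\cdot,T[F])$.

Apart from elementary calculus and bounded convergence, the proof uses two textbook facts.

- The Prohorov metric $d$ metrizes weak convergence: $d(G_k,F)\to0$ if and only if $\int f\,dG_k\to\int f\,dF$ for every bounded continuous $f$ [6, Theorem 11.3.3].
- A map of a closed ball of $E^r$ into itself with Lipschitz constant less than 1 has exactly one fixed point (Banach).

## 3. Assumptions and main result

Vectors carry the Euclidean norm and matrices the operator norm. The choice of matrix norm does not affect the following conditions, which are those of [4].

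**CONDITIONS W.** There is a compact interval $D\subset\Theta$ of $E^r$, with $\theta$ in its interior, such that

- **W0:** $K_{F_\theta}(\theta)=0$, that is, $T[F_\theta]=\theta$;
- **W1:** $\psi$ and $\psi'$ are continuous on $R\times D$;
- **W2:** $\psi$ and $\psi'$ are bounded on $R\times D$;
- **W3:** $M(\theta)=\int\psi'(x,\theta)\,dF_\theta(x)$ is nonsingular.

In [4], W1 is worded in terms of continuous partial derivatives, and the continuity of $\psi$ itself is left implicit. Remark 1 shows that nothing is lost by stating it.

**THEOREM 1** (Clarke [4]). *Under Conditions* W, *$F_\theta$ has a Prohorov neighbourhood $U(F_\theta)$ such that, for every $F\in U(F_\theta)$, the root $T[F]$ nearest $\theta$ exists and is unique, and $T$ is weakly continuous at $F$.*

Let $F_n$ be the empirical distribution of $n$ independent identically distributed observations, and put $T_n=T[F_n]$. Write $P_G^*$ for outer probability when the observations have distribution $G$.

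**COROLLARY.** *Let Conditions* W *hold and let $F\in U(F_\theta)$. Then $T_n\to T[F]$ almost surely in sampling from $F$. Further, for each $\eta>0$ there are $\delta>0$ and $C<\infty$ such that*

$$P_G^*\big(\|T_n-T[F]\|\ge\eta\big)\le C/n\qquad\text{whenever } d(G,F)<\delta,\ n\ge1 .$$

The last bound gives qualitative robustness at $F$ for large samples. Small samples are treated in Remark 2.

## 4. Proofs

**PROOF OF THEOREM 1.** Multiplying $\psi$ by $M(\theta)^{-1}$ preserves the roots and Conditions W, so assume $M(\theta)=I$.

*The neighbourhood.* For a closed ball $B=\{\tau\mid\|\tau-\theta\|\le\kappa\}$ in the interior of $D$, put

$$h(x)=\max_{\tau\in B}\|\psi'(x,\tau)-\psi'(x,\theta)\| .$$

This function is continuous, because if $x_k\to x$ then $\psi'$ is uniformly continuous on the compact set $\{x,x_1,x_2,\dots\}\times B$. It is bounded independently of $\kappa$ by W2, and tends pointwise to $0$ as $\kappa\to0$ by W1. By bounded convergence we may fix $\kappa>0$ with $\int h\,dF_\theta<1/2$. Let $V$ be the set of $G\in\mathscr G$ satisfying

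$$(4.1)\qquad \int h\,dG+\Big\|I-\int\psi'(x,\theta)\,dG\Big\|<\frac12,\qquad \Big\|\int\psi(x,\theta)\,dG\Big\|<\frac\kappa2 .$$

Then $F_\theta\in V$, and $V$ is open because the three integrands are bounded and continuous. Take $U(F_\theta)$ to be any open Prohorov ball about $F_\theta$ contained in $V$.

*The root.* Let $G\in V$ and $N(\tau)=\tau-K_G(\tau)$. By W2 we may differentiate under the integral sign, so $N'(\tau)=I-\int\psi'(x,\tau)\,dG$. The first inequality in (4.1) gives $\|N'(\tau)\|\le1/2$ on $B$. Thus $N$ has Lipschitz constant $1/2$ on the convex set $B$. The second inequality gives, for $\tau\in B$,

$$\|N(\tau)-\theta\|\le\|N(\tau)-N(\theta)\|+\|K_G(\theta)\|<\kappa .$$

So $N$ maps $B$ into itself and has exactly one fixed point there. That is, (1.1) has exactly one root in $B$. Any other root is farther from $\theta$, so this one is $T[G]$.

*Continuity.* For $G\in V$ and $\tau\in B$,

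$$\|T[G]-\tau\|\le\|N(T[G])-N(\tau)\|+\|N(\tau)-\tau\|\le\tfrac12\|T[G]-\tau\|+\|K_G(\tau)\| .$$

Taking $\tau=T[F]$, where $F\in V$, yields

$$(4.2)\qquad \|T[G]-T[F]\|\le2\,\Big\|\int\psi(x,T[F])\,dG(x)\Big\| .$$

For fixed $F$ the integrand is bounded and continuous, and its integral under $F$ is zero. Hence the right side tends to $0$ as $G\to F$ weakly. □

**PROOF OF THE COROLLARY.** Keep the normalization $M(\theta)=I$. Collect the entries of $h(x)$, $\psi'(x,\theta)$, $\psi(x,\theta)$ and $\psi(x,T[F])$ into one bounded continuous vector $g(x)$. Given $\eta>0$, by (4.1) and (4.2) there is $a>0$ such that, for all $H\in\mathscr G$,

$$\Big\|\int g\,dH-\int g\,dF\Big\|<2a\quad\text{implies}\quad H\in V\ \text{ and }\ \|T[H]-T[F]\|<\eta .$$

Apply this with $H=F_n$. The strong law of large numbers for $\int g\,dF_n$ gives the first assertion. For the second, choose $\delta$ so that $\|\int g\,dG-\int g\,dF\|<a$ whenever $d(G,F)<\delta$. By Chebyshev's inequality, the event $\|\int g\,dF_n-\int g\,dG\|\ge a$ has probability at most $\sup_x\|g(x)\|^2/(na^2)$ under $G$. □

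**REMARK 1.** Continuity of $\psi$ is necessary for Theorem 1. Suppose that W1 is weakened to continuity of $\psi'$ alone, with $\psi$ measurable, and that the conclusion of the theorem holds. Given $x_k\to x$, put

$$G=(1-t)F_\theta+t\delta_x,\qquad G_k=(1-t)F_\theta+t\delta_{x_k},$$

where $\delta_x$ is the point mass at $x$. Fix $t>0$ so small that $G\in U(F_\theta)$ and $\sigma=T[G]$ is interior to $D$. Then $T[G_k]\to\sigma$. By W2 the functions $K_{G_k}$ have a common Lipschitz constant on $D$, so

$$t\{\psi(x_k,\sigma)-\psi(x,\sigma)\}=K_{G_k}(\sigma)-K_{G_k}(T[G_k])\to0 .$$

Thus $\psi(\cdot,\sigma)$ is continuous at $x$. The difference $\psi(y,\tau)-\psi(y,\sigma)$ is an integral of $\psi'$ along a segment, and so is continuous in $(y,\tau)$. As $x$ was arbitrary, $\psi$ is continuous on $R\times D$.

**REMARK 2.** Hampel's definition [8] asks that the laws of the estimators be equicontinuous in $G$ over all $n\ge1$. For small $n$ this involves $T$ far from $F_\theta$, where Conditions W do not control it. A modification away from $F_\theta$ meets the definition.

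Let $s(G)$ be the smaller of the two differences, right side minus left side, in (4.1), and let $s_0=s(F_\theta)/2$. Define

$$\widetilde T[G]=\theta+\min\{1,s(G)/s_0\}\,(T[G]-\theta)\quad\text{for }G\in V,$$

and $\widetilde T[G]=\theta$ otherwise. Since $s$ is continuous and $\|T-\theta\|\le\kappa$ on $V=\{s>0\}$, the functional $\widetilde T$ is weakly continuous on all of $\mathscr G$. It equals $T$ on $V_0=\{s>s_0\}$.

Choose $U(F_\theta)\subset V_0$. The proof of the Corollary, with $V_0$ in place of $V$, applies to $\widetilde T$ and handles all large $n$. For each of the finitely many remaining $n$, $\widetilde T[F_n]$ is a continuous function of the sample. Its law is then weakly continuous in $G$, because $G_k\to G$ weakly implies $G_k^n\to G^n$ weakly [2, Theorem 2.8]. Hence $\widetilde T[F_n]$ is consistent for $T[F]$, and robust in Hampel's sense, at every $F\in U(F_\theta)$.

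We end with the example treated in [4]. Let $\psi(x,\tau)=\psi_{BS}(x-\tau)$, where $\psi_{BS}(x)=x\{\max(0,1-x^2/c^2)\}^2$, $c>0$, is the bisquare function of Beaton and Tukey [1]. Let $F_\theta(x)=\Phi(x-\theta)$, with $\Phi$ the standard normal distribution function. Since $\psi_{BS}$ is odd, continuously differentiable and compactly supported, W0–W2 hold. Integration by parts gives $M(\theta)=-\int x\,\psi_{BS}(x)\,d\Phi(x)<0$, so W3 holds.

As $G\to F_\theta$, both $T[G]$ and the median $G^{-1}(1/2)$ tend to $\theta$. On a small enough neighbourhood of $F_\theta$, both are therefore at distance less than $\kappa/3$ from $\theta$. There $T[G]$ is less than $2\kappa/3$ from the median, while every other root lies outside $B$ and so is more than $2\kappa/3$ from it. The root nearest the median thus equals $T[G]$ on this neighbourhood, and is weakly continuous throughout it.
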